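# Mode Connectivity by Retraining: Wide Transformers After Finitely Many Steps of AdamW or Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) observed that language models trained with one optimizer are joined by low-loss paths that keep their weight spectra, and that paths from AdamW to Muon can have negative barriers. Their theory treats two-layer ReLU networks and replaces each optimizer by a norm ball. We prove connectivity for the models that the optimizers actually produce. Our setting is a GELU Transformer with $m$ heads in the maximal-update parametrization, with all parameters trained. The head dimension, depth, number of steps and hyperparameters are fixed as $m$ grows.

With high probability, two runs of one optimizer from independent seeds on the same batches are joined by a path of *trained models*. Along it, every logit on every prompt and every singular value of every hidden matrix changes by $\tilde O(m^{-1/2})$. Independent batches of size $b$ add $\tilde O(b^{-1/2})$. With GroupNorm or no normalization in place of LayerNorm, an AdamW model and a Muon model are joined by a path whose logits interpolate linearly, up to $\tilde O(m^{-1/2})$. Its barrier on any test distribution is therefore asymptotically nonpositive. The required width is polynomial in the vocabulary size and context length, and does not depend on the size of the dataset.

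## 1 Introduction

Independently trained networks can usually be joined by a path of low loss (Garipov et al., 2018; Draxler et al., 2018). Zhang et al. (2026) asked how this depends on the optimizer, and their GPT-2 experiments show three things. Same-optimizer paths preserve both the loss and the singular values of the weights. Along paths from AdamW to Muon, the singular values change gradually. On held-out datasets, the loss along the latter paths often lies below the chord between the endpoint losses.

Their theorems concern a proxy: the interpolating two-layer ReLU networks inside a norm ball attached to the optimizer. A path in that set need not keep the spectrum or the test loss, and its points need not resemble the result of a training run. The underlying question is still open. Are the models that an optimizer typically returns connected through models of the same kind, and are they connected to those of another optimizer?

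We answer it for wide Transformers trained for a bounded number of steps in the maximal-update parametrization. The method is to move the *initialization* along a curve and train again at every point.

- **Intra-optimizer connectivity.** Two runs of AdamW, or two of Muon, are joined by a path of trained models on which all predictions and all hidden spectra are asymptotically constant (Theorem 3.1). LayerNorm is allowed. The batches must be shared, or independent and large. Straight lines do not preserve the spectrum under any permutation of neurons, unless weight decay has erased the initialization (Proposition 3.2).
- **A deterministic spectral transition.** An AdamW model and a Muon model trained on the same batches are joined by a path on which predictions and spectra track a deterministic Lipschitz curve (Theorem 3.2).
- **Inter-optimizer connectivity.** With GroupNorm or no normalization, models trained with different optimizers, hyperparameters or data are joined by a path that realizes their ensembles at the original width. Up to a vanishing error, the loss lies below the chord by an explicit measure of their disagreement (Theorem 3.3).

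We assume nothing about the data, and no stability property of the trained weights.

## 2 Background

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and use $\odot$ for the entrywise product. The model has vocabulary $[V]$, context length $\ell$, $L$ blocks, and $m$ heads of dimension $r$. Its width is $d=rm$. Coordinates of $\mathbb R^d$ and $\mathbb R^{4d}$ are indexed by $[r]\times[m]$ and $[4r]\times[m]$. The coordinates with second index $i$ form *unit* $i$.

On a prompt $x\in[V]^\ell$, position $p$ starts from $h_p=e_{x_p}+e'_p$. Each block applies
$$
h_p\leftarrow h_p+W^{(4)}\,\mathrm{Att}_p\big(W^{(1)}\mathrm N(h),W^{(2)}\mathrm N(h),W^{(3)}\mathrm N(h)\big),
$$
$$
h_p\leftarrow h_p+W^{(6)}\,\mathrm{GELU}\big(W^{(5)}\mathrm N(h_p)\big).
$$
The logits are $f_\theta(x)_{p,v}=o_v^\top \mathrm N(h_p)/d$. Here $\mathrm{Att}$ is causal softmax attention with head $i$ acting on unit $i$, and $W^{(5)}$ is $4d\times d$. The $W^{(k)}$ are the *hidden matrices*.

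Each normalization layer $\mathrm N$ maps $h$ to $(h-\mathrm{mean})/\sqrt{\mathrm{var}+\epsilon^2}$ and then applies its own trainable gain and bias. *LayerNorm* takes the mean and variance over all coordinates. *GroupNorm* takes them within each unit. We also allow no normalization, keeping only the gain and bias. We call the last two choices *local*.

For a distribution $\nu$ on $[V]^{\ell+1}$, $\mathcal L_\nu$ denotes next-token cross-entropy, averaged over positions.

### 2.2 Adaptive Optimizers at Large Width

We use the maximal-update scaling, under which features change by order one at every width (Yang and Hu, 2021; Yang and Littwin, 2023). Hidden matrices start with independent $N(0,1/d)$ entries, and the vectors $e_v,e'_p,o_v$ with independent $N(0,1)$ entries. Gains start at one and biases at zero. The underlying standard Gaussian vector $\omega$ is the *seed*.

Step $n\in\{0,\dots,T-1\}$ uses a batch, which is any distribution $\mu_n$ on $[V]^{\ell+1}$ chosen independently of the seed. Put $g_n=d\,\nabla\mathcal L_{\mu_n}(\theta_n)$. Both optimizers have the form
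$$
\theta_{n+1}=(1-\eta_n\lambda)\theta_n-\eta_nU_n ,
$$
where $\eta_n$ and $\lambda$ may differ between parameter matrices and vectors.

For AdamW (Loshchilov and Hutter, 2019), $U_n=\hat g_n/(\sqrt{\hat v_n}+\epsilon)$, divided by $d$ on hidden matrices. Here $\hat g_n$ and $\hat v_n$ are the bias-corrected moving averages of $g_n$ and $g_n\odot g_n$, with parameters $\beta_1,\beta_2$.

Muon (Jordan et al., 2024) uses AdamW on the vectors. On a hidden matrix it uses
$$
U_n=\mathrm{NS}\Big(M_n\big/\sqrt{\|M_n\|_F^2+d^2\epsilon^2}\Big).
$$
The momentum $M_n$ is a fixed linear combination of $g_0,\dots,g_n$. The map $\mathrm{NS}$ consists of five Newton–Schulz steps $X\mapsto k_1X+k_2XX^\top X+k_3(XX^\top)^2X$.

In either case a hidden matrix can be written
$$
W_n=\gamma_nW_0+K_n/d, \tag{1}
$$
where $\gamma_n\in[0,1]$ is the product of the decay factors and $K_n/d$ collects the updates.

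### 2.3 Mode Connectivity

Nguyen (2021) connects sublevel sets when a layer is wider than the sample size. Kuditipudi et al. (2019) connect solutions that are assumed stable under dropout or noise. Zhang et al. (2026) connect two-layer interpolators within the norm balls that Xie and Li (2024) and Chen et al. (2025) associate with AdamW and Muon. For Transformers, Theus et al. (2025) and Li and Shen (2026) find low-loss paths numerically.

The closest theorems for trained networks concern SGD. Shevchenko and Mondelli (2020) prove connectivity at a bounded training horizon in the mean-field scaling, with the outer layers frozen in the deep case. Ferbach et al. (2024) prove linear connectivity modulo permutations for trained two-layer networks. Both treat a layer as an average over neurons. The term $\gamma_nW_0$ in (1) is not such an average: dropping half of its inputs typically changes its output by order one.

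Several of our tools have earlier sources.

- The rotation of one Gaussian into another is the Maurey–Pisier device (Pisier, 1986). Anokhin and Yarotsky (2020) proposed it for connecting *trained* weights, directly or through a learned map to a Gaussian. Gamarnik et al. (2020) run stable algorithms along it to prove hardness results.
- Our description of training is a variant of the tensor programs of Yang and Littwin (2023). Finite-width rates for fixed programs have been obtained recently (Agazzi et al., 2026; Wen et al., 2026). We need uniformity over exponentially many prompts and a continuum of runs, and prove it directly.
- Interpolating between one Gaussian system and two half-size systems is due to Guerra and Toninelli (2002). Golikov and Yang (2022) and Wang et al. (2024) prove related universality theorems.
- The exchange of halves in Theorem 3.3 follows Kuditipudi et al. (2019).

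## 3 Mode Connectivity of Trained Models

### 3.1 Conceptual Framework

Fix hyperparameters for each optimizer. For $\tau\in[0,1]$, the *blended optimizer* computes both proposals for $\theta_{n+1}$ from $\theta_n,g_0,\dots,g_n$. It then averages them, with weight $1-\tau$ on AdamW and $\tau$ on Muon. Equation (1) still holds.

**Definition 3.1 (Recipe and signature).** A *recipe* is $\rho=(\tau,\mu_0,\dots,\mu_{T-1})$, with distance $|\rho-\rho'|=|\tau-\tau'|+\max_n\|\mu_n-\mu'_n\|_1$. The model trained from seed $\omega$ is $\Theta_\rho(\omega)$. The *signature* $S(\theta)$ lists all logits on all prompts and all ordered singular values of all hidden matrices.

For every distribution $\nu$,
$$
|\mathcal L_\nu(\theta)-\mathcal L_\nu(\theta')|\le 2\|f_\theta-f_{\theta'}\|_\infty\le 2\|S(\theta)-S(\theta')\|_\infty. \tag{2}
$$
Thus the signature controls training, test and out-of-distribution losses at once.

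**Assumption 3.1.** The number $m$ is even. We have $L,T\ge1$, $0<\epsilon\le1$, $0\le\eta_n\lambda\le1$, $0<\beta_2<1$ and $0\le\beta_1\le\sqrt{\beta_2}$. The number $q$ exceeds a large absolute constant and
$$
q\ \ge\ \max\{\log m,\ V,\ \ell,\ r,\ L,\ T,\ 1/\epsilon,\ 1/(1-\beta_2)\}.
$$
Learning rates, momentum coefficients and Newton–Schulz coefficients are at most $q$ in absolute value.

This assumption holds throughout. We write
$$
Q=q^{\kappa^{LT}},
$$
where $\kappa$ is an absolute constant that may change between occurrences. When everything except $m$ is fixed, we may take $q=O(\log m)$, so that $Q/\sqrt m=\tilde O(m^{-1/2})$. For polylogarithmic $q$, this error remains $m^{-1/2+o(1)}$ while $LT$ is at most a small multiple of $\log\log m$.

### 3.2 Intra-Optimizer Connectivity

Given independent seeds $\omega^0,\omega^1$, let
$$
\omega(t)=\cos(\pi t/2)\,\omega^0+\sin(\pi t/2)\,\omega^1,\qquad t\in[0,1].
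$$
Every $\omega(t)$ is standard Gaussian and $\Theta$ is continuous. So $t\mapsto\Theta_\rho(\omega(t))$ joins the two trained models, and each of its points has exactly the law of an ordinary run.

This alone does not exclude a barrier, because the arc could cross a thin wall of seeds on which training fails. The next proposition rules that out.

**Proposition 3.1.** *There is a deterministic map $\bar S$ with $\|\bar S(\rho)-\bar S(\rho')\|_\infty\le Q|\rho-\rho'|$ and the following property. For any deterministic $3$-Lipschitz curve of recipes $\rho(t)$, with probability at least $1-2e^{-q^2}$,*
$$
\sup_{t\in[0,1]}\big\|S\big(\Theta_{\rho(t)}(\omega(t))\big)-\bar S(\rho(t))\big\|_\infty\le Q/\sqrt m .
$$

The proof alternates between two facts. If all activations and backpropagated vectors so far have small entries, the computation so far is Lipschitz in the seed. If it is Lipschitz, then Gaussian concentration and the symmetry between units force the next vector to have small entries.

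**Theorem 3.1 (Intra-optimizer connectivity).** *Use any of the three normalizations. Train $\theta^0,\theta^1$ from independent seeds, both with AdamW or both with Muon, with the same hyperparameters. In each case below, with probability at least $1-e^{-q}$, there is a continuous path $\theta(t)$ from $\theta^0$ to $\theta^1$ with the stated properties.*

*(i) Suppose the runs use the same batches. Then every $\theta(t)$ is an output of the same training procedure, and*
$$\sup_t\|S(\theta(t))-S(\theta^0)\|_\infty\le Q/\sqrt m.$$

*(ii) Suppose all batches of both runs consist of $b\le e^q$ samples, drawn independently from one distribution. Then every $\theta(t)$ is an output of the same optimizer on a mixture of these samples, and*
$$\sup_t\|S(\theta(t))-S(\theta^0)\|_\infty\le Q\,(m^{-1/2}+b^{-1/2}).$$

By Fubini's theorem, some fixed $\omega^0$ makes the conclusion of (i) hold with probability $1-e^{-q}$ over $\omega^1$. Hence one path-connected set of trained models, of signature diameter at most $2Q/\sqrt m$, contains a random run with that probability. Any constraint that all outputs of the optimizer obey holds throughout this set.

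Alignment followed by linear interpolation cannot replace retraining.

**Proposition 3.2.** *In case (i), let $W^0,W^1$ be the two trained values of a square hidden matrix. With probability at least $1-e^{-q}$, for all permutation matrices $P,P'$, some singular value of $\frac12(W^0+PW^1P')$ differs from the corresponding singular value of $W^0$ by at least $\gamma_T/4-Q/\sqrt m$.*

### 3.3 Inter-Optimizer Connectivity

**The spectral transition.** Taking $\tau=t$ in Proposition 3.1 gives the following.

**Theorem 3.2.** *Use any of the three normalizations. Train an AdamW model and a Muon model from independent seeds on the same batches. With probability at least $1-e^{-q}$, they are joined by a path of outputs of blended optimizers whose signature stays within $Q/\sqrt m$ of a deterministic $Q$-Lipschitz curve.*

The loss at time $t$ on this path is that of a typical run of the blended optimizer. We do not know that it is low, so we use a second path to control the barrier.

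**A path without a barrier.** Divide the units into two equal halves. Call a model *split* if its hidden matrices have no weights between the halves. With local normalization, a split model consists of two Transformers of width $d/2$. Its logits are the average $\frac12(f^++f^-)$ of theirs.

**Proposition 3.3 (Splitting a trained model).** *Use local normalization and any recipe, and let $\theta=\Theta_\rho(\omega)$. With probability at least $1-\frac12e^{-q}$, a continuous path joins $\theta$ to a split model. The logits along the path, and the logits $f^+$ and $f^-$ at its end, are all within $Q/\sqrt m$ of $f_\theta$.*

To build the path, we shrink the initial weights between the halves and enlarge those within each half, keeping the total variance of every row and column fixed. We retrain at each point, and then apply a similar mask to $K_T$. Gaussian integration by parts bounds the drift of the logits by differences between averages over the two halves. These differences are small by symmetry.

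**Theorem 3.3 (Inter-optimizer connectivity).** *Use local normalization. Train each of $\theta^0,\theta^1$ for at most $T$ steps with AdamW or Muon. The optimizers, hyperparameters and batches may all differ. With probability at least $1-e^{-q}$, there is a continuous path from $\theta^0$ to $\theta^1$ with*
$$
\sup_t\big\|f_{\theta(t)}-(1-t)f_{\theta^0}-tf_{\theta^1}\big\|_\infty\le Q/\sqrt m .
$$
*Consequently, for all $t$ and all distributions $\nu$ simultaneously,*
$$
\Big|\mathcal L_\nu(\theta(t))-\big[(1-t)\mathcal L_\nu(\theta^0)+t\mathcal L_\nu(\theta^1)-C_\nu(t)\big]\Big|\le 2Q/\sqrt m ,
$$
*where*
$$
C_\nu(t)=-\mathbb E\log\sum_{v}p_0(v)^{1-t}p_1(v)^t\ \ge\ 0 .
$$
*Here $p_0,p_1$ are the next-token distributions of the endpoints, and the expectation is over a sequence from $\nu$ and a uniform position.*

For $0<t<1$, the gain $C_\nu(t)$ vanishes only when the two models agree almost surely. It is small where they nearly agree and larger where they disagree. This gives a mechanism for negative out-of-distribution barriers of the kind that Zhang et al. measured, although their paths and their normalization differ from ours.

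## 4 Conclusion and Future Work

For wide Transformers at a bounded horizon, the typical outputs of AdamW or Muon form a connected family with common predictions and spectra. With local normalization, the families of different optimizers are joined with an asymptotically nonpositive barrier.

Three limitations remain.

1. The constant $Q$ is doubly exponential in $LT$. The results give no numerical guarantee at practical sizes and do not cover training to convergence.
2. Theorem 3.3 excludes LayerNorm, which couples the two halves. We do not know whether it holds there.
3. With high probability, the learned term in (1) has Frobenius norm at most $Q$. In our regime the optimizer can therefore create spectral outliers, but the bulk of the spectrum comes from the initialization.

Treating horizons long enough to reshape the bulk is the natural next step.

## Appendix A. Proofs for Section 3

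We use the following standard facts (for the first two, see Boucheron et al., 2013).

- A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2\Lambda^2)}$.
- If a function of $N$ independent variables changes by at most $\Lambda$ when one of them changes, the same probability is at most $2e^{-2a^2/(N\Lambda^2)}$ (McDiarmid).
- For an $m\times m$ standard Gaussian matrix $G$, we have $\mathbb E\|G\|_{\rm op}\le2\sqrt m$, and $\mathbb E[G_{ij}F(G)]=\mathbb E[\partial_{ij}F(G)]$ for Lipschitz $F$.

### A.1 Training as a program

**Inputs.** Let $\sigma\in\{\pm1\}^m$ mark the two halves, and put $D=\sigma\sigma^\top$. For $s\in[0,1]$ define
$$
\Gamma(s)_{ij}=\begin{cases}\sqrt{2-(1-s)^2}&\sigma_i=\sigma_j,\\ 1-s&\sigma_i\ne\sigma_j.\end{cases}
$$
A dot denotes $\partial_s$. Entrywise,
$$
0\le\Gamma\le\sqrt2,\qquad|\dot\Gamma|\le1,\qquad\Gamma\odot\dot\Gamma=(1-s)D. \tag{3}
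$$

By fixing the first component of each index, cut the seed into matrices $G^\alpha\in\mathbb R^{m\times m}$ and vectors $\xi^\alpha\in\mathbb R^m$. There are at most $q^4$ of each. Put
$$
W^\alpha=\Gamma(s)\odot G^\alpha/\sqrt m,\qquad\zeta=(W,\xi),\qquad\|\zeta\|^2=\sum_\alpha\|W^\alpha\|_F^2+\frac1m\sum_\alpha\|\xi^\alpha\|_2^2 .
$$

We enlarge a recipe to $\rho=(\tau,\mu,s,w)$ with $s,w\in[0,1]$, adding $|s-s'|+|w-w'|$ to the distance. The model $\theta(\zeta,\rho)$ is obtained as follows. Start from the matrix blocks $W^\alpha/\sqrt r$ and the vectors $\xi^\alpha$. Train with $(\tau,\mu)$. Finally, replace each $m\times m$ block $K$ of each $K_T$ by $(1+wD)\odot K$. For $s=w=0$ this is the ordinary trained model, and for $s=w=1$ it is split.

**Programs.** A *tensor* of order $k\le3$ is a function $[m]^k\to\mathbb R$. A *scalar* has order zero and a *vector* has order one. We write $\langle A,A'\rangle$ for the mean of the entries of $A\odot A'$, put $\|A\|=\langle A,A\rangle^{1/2}$, and write $|A|$ for the largest absolute entry.

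A *program* is a sequence of lines $0,\dots,J$, each containing at most $e^{q^2}$ tensors. Line $0$ contains the $\xi^\alpha$, the scalars $\tau,w$, and $D$. Every other tensor is obtained from tensors in earlier lines by one of four operations. Below, $c$ is a fixed absolute constant.

- **(O1)** Permute the indices, add an index on which the tensor does not depend, or average over one index.
- **(O2)** Apply a function $\psi$ entrywise to $k\le q^c$ tensors of the same order. For every $R\ge q$, the function $\psi$ must be bounded by $R^c$ on $[-R,R]^k$, and $R^c$-Lipschitz there for the $\ell_1$ norm.
- **(O3)** Form $\sum_x\mu_n(x)A_x$.
- **(O4)** Map a vector $u$ to $W^\alpha u$ or $(W^\alpha)^\top u$.

A program is *smooth* if each $\psi$ is $C^1$ and its partial derivatives also satisfy the bounds in (O2). A program depends on $s$ only through $\zeta$. All programs below have $J=O(LT)$.

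**Lemma A.1.** *The factors $\gamma_T$, the blocks of the $K_T$, and all logits of $\theta(\zeta,\rho)$ are tensors of one smooth program with $J=O(LT)$.*

*Proof.* We run the forward and backward passes on all $V^{\ell+1}$ sequences in parallel. This needs $V^{\ell+1}q^{O(1)}\le e^{q^2}$ tensors per line. Elements of $\mathbb R^d$ and $\mathbb R^{4d}$ are stored as $r$ or $4r$ vectors. It suffices to implement each sublayer and each update in $O(1)$ lines.

*Products.* Outer products, $Ku/m$ and $KK'/m$ are obtained by adding indices, multiplying entrywise and averaging. By (1) and (O4), multiplication by a hidden matrix or its transpose therefore takes $O(1)$ lines.

*Nonlinearities.* GELU, attention and GroupNorm act on each unit separately, through $q^{O(1)}$ arguments. On $[-R,R]^k$, these maps and their derivatives up to order three are bounded by $R^{O(1)}$. So they and their backward passes are smooth instances of (O2). The same holds for the softmax of the $V$ logits.

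*LayerNorm.* Let $\chi(v)=(v+\epsilon^2)^{-1/2}$ for $v\ge0$, continued by its tangent line for $v<0$. This is a smooth instance of (O2). The forward map is $\bar h=(h-\mathrm{mean}\,h)\chi(\mathrm{var}\,h)$. The backward map is
$$
\delta\mapsto\chi(\mathrm{var}\,h)\big(\delta-\mathrm{mean}\,\delta-\bar h\ \mathrm{mean}(\delta\odot\bar h)\big).
$$
Both use only (O1) and (O2).

*Gradients.* After multiplication by $d$, backpropagation starts at position $p$ from
$$\ell^{-1}\sum_v\big(\mathrm{softmax}(f_p)_v-\mathbf 1[v=x_{p+1}]\big)\,o_v .$$
The scaled gradient of a hidden matrix on one sequence is a sum of $\ell$ outer products of a backward and a forward vector. The other gradients are sums of entrywise products. Operation (O3) then gives $g_n$.

*AdamW.* Write $\hat g_n=\sum_ja_jg_j$ and $\hat v_n=\sum_ja'_jg_j^2$. Then $0\le a_j\le\beta_1^{n-j}$ and $(1-\beta_2)\beta_2^{n-j}\le a'_j\le1$, so $a_j\le\sqrt{qa'_j}$. For one entry, put $y_j=\sqrt{a'_j}\,g_j$. The quotient $\hat g_n/(\sqrt{\hat v_n}+\epsilon)$ is a linear combination, with coefficients at most $\sqrt q$, of the coordinates of $y/(\|y\|_2+\epsilon)$. This map has derivative
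$$
\frac{I}{\|y\|_2+\epsilon}-\frac{yy^\top}{\|y\|_2(\|y\|_2+\epsilon)^2},
$$
where the second term is zero at $y=0$. The derivative is bounded by $1/\epsilon$ and is $O(\epsilon^{-2})$-Lipschitz. So the quotient is a smooth instance of (O2).

*Muon.* Store each Newton–Schulz iterate $X$ as $dX$. The first is $M_n\,\chi(\|M_n\|_F^2/d^2)$. The others are obtained from products $KK'/m$ and linear combinations.

Finally, updating $\gamma_n$, $K_n$ and the vectors, blending with $\tau$, and masking with $1+wD$ are entrywise polynomial maps. ∎

### A.2 Stability and concentration

A *curve* consists of seeds $\omega(t)=\cos(\vartheta t)\omega^0+\sin(\vartheta t)\omega^1$, with $\vartheta\in\{0,\pi/2\}$, and a deterministic $3$-Lipschitz map $\rho(t)$. Constant curves are allowed. For a function $F(\zeta,\rho)$, we write $F(t)$ for its value along the curve. Lipschitz constants of such functions refer to the distance $\|\zeta-\zeta'\|+|\rho-\rho'|$.

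**Lemma A.2.** *Let $B\ge q^3$, and take at most $e^B$ real functions $F(\zeta,\rho)$ that are $B$-Lipschitz. Along any curve, with probability at least $1-e^{-B}$, all of them satisfy $\sup_t|F(t)-\mathbb EF(t)|\le B^2/\sqrt m$.*

*Proof.* By (3), $F(t)$ is a $B\sqrt{2/m}$-Lipschitz function of the standard Gaussian vector $\omega(t)$. For fixed $t$, its deviation therefore exceeds $B^2/(2\sqrt m)$ with probability at most $2e^{-B^2/16}$.

Let $R=\|\omega^0\|_2+\|\omega^1\|_2$. The map $t\mapsto F(t)$ is $B(3+6R)$-Lipschitz, and $\mathbb ER\le3q^2m\le e^B$. Outside an event of probability $e^{-2B}$ we have $R\le e^{3B}$, and then $F(t)-\mathbb EF(t)$ is $e^{4B}$-Lipschitz.

Choose a grid of at most $e^{5B}$ points within $e^{-5B}$ of every $t$. Passing to the grid costs $e^{-B}\le1/\sqrt m$. The total failure probability is at most $e^{-2B}+2e^{6B-B^2/16}\le e^{-B}$. ∎

**Clipping.** Let $B_0=q^7$ and $B_j=B_{j-1}^{2c+10}$, so that $B_J\le Q$. Let $\Pi$ be the Euclidean projection onto the convex set
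$$
\Omega=\{\zeta:\ \|W^\alpha\|_{\rm op}\le B_0,\ |\xi^\alpha|\le B_0\text{ for all }\alpha\}.
$$
The *clipped program* runs on $\Pi\zeta$ and truncates to $[-B_j,B_j]$ the entries of every output of (O4) in line $j$. Its tensors carry a tilde.

**Lemma A.3.** *Let $\tilde A$ lie in line $j$.*

*(i) Always $|\tilde A|\le B_j$.*

*(ii) Let $\zeta,\zeta'\in\Omega$ and $H^\alpha=W'^\alpha-W^\alpha$. Then $\|\tilde A(\zeta,\rho)-\tilde A(\zeta',\rho')\|\le B_j\delta$, where*
$$
\delta=|\rho-\rho'|+\max_\alpha\|\xi^\alpha-\xi'^\alpha\|+\max_{\alpha,u}\max\{\|H^\alpha u\|,\|(H^\alpha)^\top u\|\}.
$$
*Here $u$ ranges over the clipped vectors in lines before $j$, evaluated at $(\zeta,\rho)$.*

*(iii) As a function of all $(\zeta,\rho)$, the tensor $\tilde A$ is $B_j^2$-Lipschitz in the norm $\|\cdot\|$.*

*Proof.* Parts (i) and (ii) hold in line $0$. For the induction, put $B=B_{j-1}$ and note that $\delta$ is nondecreasing in $j$.

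- (O1) increases neither norm.
- (O2) gives entries at most $B^c$ and a difference at most $B^cq^cB\delta$.
- (O3) gives entries at most $B$ and a difference at most $B\delta+B\|\mu_n-\mu'_n\|_1$.
- For (O4), truncation gives (i) and does not increase differences. Also $W'u'-Wu=W'(u'-u)+Hu$ has norm at most $(B_0B+1)\delta$, and likewise for transposes.

Part (iii) follows from (ii), because $\Pi$ is $1$-Lipschitz and $\|Hu\|\le\|H\|_F\|u\|$. ∎

**Symmetry.** Let $\mathcal G$ be the group of permutations of $[m]$ that send $\sigma$ to $\pm\sigma$, acting on all indices at once. It is transitive on $[m]$. It fixes $D$, preserves the law of $\zeta$ for every $s$, and commutes with $\Pi$, with truncation and with (O1)–(O4). Some element of $\mathcal G$ exchanges the halves, so any clipped vectors $\tilde y,\tilde u$ satisfy
$$
\mathbb E\langle\sigma,\tilde y\rangle=\mathbb E\langle\sigma,\tilde y\odot\tilde u\rangle=0. \tag{4}
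$$

**Lemma A.4.** *Along any curve, with probability at least $1-e^{-q^2}$, the following holds for all $t$. The input $\zeta$ lies in the interior of $\Omega$, and every entry submitted to truncation in line $j$ lies in $(-B_j,B_j)$. In particular, the clipped and original programs agree.*

*Proof.* We can write $\Gamma=a+a'D$ with $a,a'\ge0$ and $a+a'\le\sqrt2$. Since $\|D\odot G\|_{\rm op}=\|G\|_{\rm op}$, this gives $\mathbb E\|W^\alpha\|_{\rm op}\le3$. Apply Lemma A.2, with $B=q^3$, to the functions $\|W^\alpha\|_{\rm op}$ and $\xi^\alpha_i/\sqrt m$. This proves the first claim outside probability $e^{-q^3}$.

Now let $y$ be an output of (O4) in line $j$ of the clipped program, taken before truncation, and put $B=B_{j-1}$. By Lemma A.3, $\|y\|\le B^2$ and $y$ is $2B^3$-Lipschitz. Transitivity of $\mathcal G$ gives
$$\mathbb Ey_i^2=\mathbb E\|y\|^2\le B^4\qquad\text{for every }i.$$
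Each $y_i/\sqrt m$ is $B^4$-Lipschitz, and line $j$ has at most $me^{q^2}$ such coordinates. By Lemma A.2, outside probability $e^{-B^4}$, all of them satisfy $\sup_t|y_i(t)|\le B^2+B^8<B_j$.

The failure probabilities sum to less than $e^{-q^2}$. Agreement of the two programs follows by induction on the line. ∎

### A.3 Intra-optimizer connectivity

In this subsection $s=w=0$.

**Proof of Proposition 3.1.** Define $\tilde S(\zeta,\rho)$ from the clipped logits and the singular values of the matrices (1), assembled from $\Pi\zeta$, $\tilde\gamma_T$ and $\tilde K_T$.

Singular values are $1$-Lipschitz in the operator norm. A hidden matrix has at most $4r^2$ blocks, and $\|K/m\|_{\rm op}\le\|K\|$ for each block $K$. So Lemma A.3 shows that every coordinate of $\tilde S$ is $Q$-Lipschitz. There are at most $e^{q^3}$ coordinates.

Put $\bar S(\rho)=\mathbb E\tilde S(\zeta,\rho)$. The law of $\zeta$ does not depend on $(\tau,\mu)$, so $\bar S$ is $Q$-Lipschitz. Lemma A.2 bounds $\tilde S-\bar S$ along the curve, and Lemma A.4 identifies $\tilde S$ with $S$ there. ∎

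**Proof of Theorem 3.1.** Part (i) is Proposition 3.1 with a constant recipe.

For (ii), define $\mu_n(j/b)$ for $j=0,\dots,b$ as the empirical distribution of the first $j$ samples in batch $n$ of run $1$ and the last $b-j$ samples in batch $n$ of run $0$. Interpolate linearly between these times. The resulting curve $\rho(t)$ is $2$-Lipschitz. Conditionally on the samples, Proposition 3.1 applies to $\theta(t)=\Theta_{\rho(t)}(\omega(t))$.

It remains to show that $\bar S(\rho(t))$ is nearly constant. Fix $Q\ge q^7$ to be a Lipschitz constant of $\bar S$. Each $\rho(j/b)$ is built from $bT$ independent samples, so the mean of $\bar S(\rho(j/b))$ does not depend on $j$. Changing one sample changes each coordinate by at most $2Q/b$. By McDiarmid's inequality, a coordinate deviates from its mean by more than $Q^2/\sqrt b$ with probability at most $2e^{-Q^2/(2T)}$.

A union bound over at most $(b+1)e^{q^3}$ times and coordinates leaves failure probability below $e^{-q^2}$. Between consecutive times, $\bar S$ moves by at most $2Q/b$. ∎

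**Proof of Proposition 3.2.** By (1) and Lemmas A.3 and A.4,
$$W^k=\gamma_TZ^k/\sqrt d+E^k,\qquad\|E^k\|_F\le Q\qquad(k=0,1),$$
where $Z^0,Z^1$ are independent $d\times d$ standard Gaussian matrices. Gaussian concentration gives $\|Z^k\|_F=d+O(q)$.

Given $Z^0$, the variable $\mathrm{tr}((Z^0)^\top PZ^1P')$ has law $N(0,\|Z^0\|_F^2)$. By a union bound over the $(d!)^2$ pairs, it is at most $\|Z^0\|_F\sqrt{4d\log d+2q^2}$ for all $P,P'$. These statements fail with total probability $O(e^{-q^2})$.

The root mean square of the singular values of $W$ is $\|W\|_F/\sqrt d$. It is thus at least $\gamma_T-Q/\sqrt m$ for $W^0$, and at most $\gamma_T/\sqrt2+Q/\sqrt m$ for every midpoint. Since $1-1/\sqrt2>1/4$, the claim follows. ∎

### A.4 Inter-optimizer connectivity

**Lemma A.5.** *Fix $\rho$ with $s<1$. For any vectors $z,y$ of a program and any $\alpha$,*
$$|\mathbb E\langle\tilde z,\dot W^\alpha\tilde y\rangle|\le Q/\sqrt m.$$

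*Proof.* We omit the tildes. Since $s<1$, the input $\zeta$ has a density, so the bounded Lipschitz functions $z,y$ are almost surely differentiable at $\zeta$. Write $\partial_{ij}$ for the derivative in $W^\alpha_{ij}$. Gaussian integration by parts and (3) give
$$
\mathbb E\langle z,\dot W^\alpha y\rangle=\frac{1-s}{m^2}\,\mathbb E\sum_{i,j}\sigma_i\sigma_j\big(y_j\,\partial_{ij}z_i+z_i\,\partial_{ij}y_j\big). \tag{5}
$$

Fix $\zeta$. Let $H_i$ be the matrix whose $i$th row is $(\sigma\odot y)^\top/m$ and whose other rows vanish. Write $\partial_{H_i}$ for the derivative when $W^\alpha$ moves in this fixed direction. Then
$$
\frac1{m^2}\sum_{i,j}\sigma_i\sigma_jy_j\,\partial_{ij}z_i=\frac1m\sum_i\sigma_i(\partial_{H_i}z)_i .
$$
Every clipped vector $u$ satisfies
$$
\sqrt m\,\|H_iu\|=|\langle\sigma,y\odot u\rangle|,\qquad\sqrt m\,\|H_i^\top u\|=\frac{|u_i|\,\|y\|}{\sqrt m}\le\frac{B_J^2}{\sqrt m}.
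$$
If $\zeta$ is in the interior of $\Omega$, Lemma A.3(ii) therefore gives
$$
|(\partial_{H_i}z)_i|\le\sqrt m\,\|\partial_{H_i}z\|\le B_J\Big(\max_u|\langle\sigma,y\odot u\rangle|+B_J^2/\sqrt m\Big).
$$
The functions $\langle\sigma,y\odot u\rangle$ have mean zero by (4). They are bounded by $B_J^2$ and are $2B_J^3$-Lipschitz, and there are at most $(J+1)e^{q^2}$ of them. By Lemma A.2, the expected maximum is at most $Q/\sqrt m$.

If $\zeta$ is not in the interior of $\Omega$, Lemma A.3(iii) still gives $|(\partial_{H_i}z)_i|\le\sqrt m\,B_J^2\|H_i\|_F\le B_J^3$. This event has probability at most $e^{-q^2}\le1/m$.

We have bounded the first term of (5). For the second, use the matrices whose $j$th column is $(\sigma\odot z)/m$, and exchange the roles of $y$ and $z$. ∎

**Lemma A.6.** *Let $A$ be a scalar of a smooth program, and fix $\tau,\mu,w$. Then $\mathbb E\tilde A$ varies by at most $Q/\sqrt m$ as $s$ ranges over $[0,1]$.*

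*Proof.* We first expand $\dot A=\langle\dot A,1\rangle$ in the unclipped program. Consider a term $\langle\dot Y,Z\rangle$, where $Y$ is a tensor of the program. It is zero if $Y$ lies in line $0$. Otherwise we rewrite it according to the operation that produced $Y$.

- If $Y$ comes from $Y_1$ by (O1), it equals $\langle\dot Y_1,Z'\rangle$. Here $Z'$ comes from $Z$ by the adjoint operation, which is again of type (O1).
- If $Y=\psi(Y_1,\dots,Y_k)$, it equals $\sum_{i\le k}\langle\dot Y_i,\ \partial_i\psi(Y_1,\dots,Y_k)\odot Z\rangle$.
- If $Y=\sum_x\mu_n(x)Y_x$, it equals $\sum_x\mu_n(x)\langle\dot Y_x,Z\rangle$.
- If $Y=Wu$, it equals $\langle Z,\dot Wu\rangle+\langle\dot u,W^\top Z\rangle$. If $Y=W^\top u$, it equals $\langle u,\dot WZ\rangle+\langle\dot u,WZ\rangle$.

After at most $J$ rounds we obtain a finite sum
$$
\dot A=\sum_\pi p_\pi\langle z_\pi,\dot W^{\alpha_\pi}y_\pi\rangle. \tag{6}
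$$
The weights $p_\pi\ge0$ are deterministic. Each round multiplies their total by at most $q^c$, because each $\mu_n$ sums to one. Hence $\sum_\pi p_\pi\le q^{cJ}\le Q$.

Each rewriting changes $Z$ by at most two operations, and these are admissible because the program is smooth. So for each $\pi$, the vectors $z_\pi,y_\pi$ belong to an extension of the program by $O(J)$ lines. The extension need not be smooth.

Fix $s<1$, and let $\mathcal E$ be the event of Lemma A.4 for the constant curve. Its inequalities are strict, so $\partial_s\tilde A=\dot A$ on $\mathcal E$. On $\mathcal E$, each rewriting multiplies $\|Z\|$ by at most $B_J$, so $\|z_\pi\|,\|y_\pi\|\le Q$.

Now apply Lemma A.4 to the extension for $\pi$. The variables $\mathbf 1_{\mathcal E}\langle z_\pi,\dot Wy_\pi\rangle$ and $\langle\tilde z_\pi,\dot W\tilde y_\pi\rangle$ agree outside probability $e^{-q^2}$. Both are bounded by $Q\|\dot\zeta\|$, and $\mathbb E\|\dot\zeta\|^2\le q^4m$. By Cauchy–Schwarz, their means differ by at most
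$$Q\sqrt m\,e^{-q^2/2}\le Q/\sqrt m .$$
Since $|\partial_s\tilde A|\le Q\|\dot\zeta\|$, the same bound holds for $\mathbb E[\mathbf 1_{\mathcal E^c}|\partial_s\tilde A|]$.

Equation (6) and Lemma A.5 now give $|\mathbb E\,\partial_s\tilde A|\le Q/\sqrt m$ for almost every $s$. For each seed, $\tilde A$ is Lipschitz in $s$. Integrating and applying Fubini's theorem completes the proof. ∎

**Proof of Proposition 3.3.** Keep the seed fixed, and follow $\theta(\zeta,\rho)$ along the curve $s=w=t$. This is a continuous path from $\theta$ to a split model. Fix a logit, and let $\Phi(s,w)$ be the mean of its clipped version.

*Changing the initialization.* By Lemma A.6,
$$
|\Phi(t,t)-\Phi(0,t)|\le Q/\sqrt m. \tag{7}
$$

*Masking the learned part.* Set $s=0$, and compare the clipped programs at $w=t$ and $w=0$. They differ only in the final forward pass, where products $Ku/m$ are replaced by $((1+tD)\odot K)u'/m$. Here $K$ is a block of some $\tilde K_T$, and $u,u'$ are the values of one clipped vector at $w=0$ and $w=t$. We have
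$$
\big\|((1+tD)\odot K)u'/m-Ku/m\big\|\le2|K|\,\|u'-u\|+\|K(\sigma\odot u)/m\| .
$$
Treat each such product as a single operation and repeat the induction of Lemma A.3. The two values of the logit then differ by at most $Q\max_{K,u}\|K(\sigma\odot u)/m\|$.

At $s=w=0$, the joint law of $(K,u)$ is invariant under all permutations of $[m]$. Hence
$$a_{jj'}=\mathbb E\,\frac1m\sum_iK_{ij}K_{ij'}u_ju_{j'}$$
takes one value on the diagonal and one value off it. Since $\sum_j\sigma_j=0$,
$$
\mathbb E\|K(\sigma\odot u)/m\|^2=\frac1{m^2}\sum_{j,j'}\sigma_j\sigma_{j'}a_{jj'}=\frac{a_{11}-a_{12}}m\le\frac{2B_J^4}m .
$$
These norms are bounded by $Q$ and are $Q$-Lipschitz. By Lemma A.2, their expected maximum is at most $Q/\sqrt m$. Therefore
$$
|\Phi(0,t)-\Phi(0,0)|\le Q/\sqrt m. \tag{8}
$$

*Conclusion.* By Lemmas A.2 and A.4, every logit along the path is within $Q/\sqrt m$ of its own $\Phi(t,t)$, for all $t$ at once. By (7) and (8), it is then within $Q/\sqrt m$ of its value at $t=0$.

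At $t=1$, write a logit as $\langle\mathbf 1,y\rangle$, where $y_i$ is the contribution of unit $i$ to $o_v^\top\mathrm N(h_p)/r$. The two halves have logits $f^\pm=\langle\mathbf 1\pm\sigma,y\rangle$. By (4) and Lemma A.2, $|\langle\sigma,y\rangle|\le Q/\sqrt m$ for all logits. The total failure probability is $O(e^{-q^2})\le\frac12e^{-q}$. ∎

**Proof of Theorem 3.3.** A run with fewer than $T$ steps can be padded with zero learning rates. Apply Proposition 3.3 to each run separately. This gives split models with halves $(X^+,X^-)$ and $(Y^+,Y^-)$.

Write $[aX^+,a'Y^-]$ for the split model with halves $X^+$ and $Y^-$, in which the output vectors $o_v$ of the two halves are multiplied by $2a$ and $2a'$. Because the normalization is local, its logits are $af_{X^+}+a'f_{Y^-}$. Follow the five straight segments
$$
[\tfrac12X^+,\tfrac12X^-]\to[X^+,0X^-]\to[X^+,0Y^-]\to[0X^+,Y^-]\to[0Y^+,Y^-]\to[\tfrac12Y^+,\tfrac12Y^-].
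$$
The second and fourth segments change only a half whose output vectors vanish. The other three change only output vectors, in which the logits are linear.

Attach the two paths from Proposition 3.3 at the ends. Along the whole path, the logits are within $Q/\sqrt m$ of $(1-a)f_{\theta^0}+af_{\theta^1}$. Here $a=0$ before the middle segment, $a$ increases linearly on it, and $a=1$ after it.

Traverse the parts before and after the middle segment in time $\varepsilon$ each, and the middle segment at constant speed. Then $|a-t|\le\varepsilon$. Choosing $\varepsilon$ so small that $\varepsilon\|f_{\theta^0}-f_{\theta^1}\|_\infty\le1/\sqrt m$ proves the first claim.

The logits $(1-t)f_{\theta^0}+tf_{\theta^1}$ define the distribution proportional to $p_0^{1-t}p_1^t$. Its cross-entropy at a token $v$ is
$$
-(1-t)\log p_0(v)-t\log p_1(v)+\log\sum_{v'}p_0(v')^{1-t}p_1(v')^t .
$$
The last term is nonpositive by Hölder's inequality. Averaging over $\nu$ and over positions, and using the bound on cross-entropy in (2), proves the second claim. ∎
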